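# Sharp Convergence Rates of Penalized Tikhonov Regularization for Complementarity Problems under a Source Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A penalized Tikhonov method for nonlinear complementarity problems is known to converge at the rate $O(\sqrt\alpha)$ under a source condition. We show that this rate is sharp, even for the gradient of a strictly convex quartic in three variables. For monotone $C^4$ problems with a strictly complementary solution, we find the exact worst-case exponent under the same condition. If $\alpha^\mu$ is the largest weight on the nonlinear constraints, the exponent is $2/3$ for $\mu\le1/3$, $(1+\mu)/2$ for $1/3\le\mu\le1/2$, and $1$ for $\mu>1/2$. With squared penalties and vanishing weights, the same condition gives the rate $O(\alpha)$ for all data with Lipschitz derivatives.

## 1. Introduction

Given continuous maps $g,h:\mathbb R^n\to\mathbb R^m$, the general complementarity problem asks for a point $x$ with
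$$g(x)\le0,\qquad h(x)\le0,\qquad\langle g(x),h(x)\rangle=0.\tag{1.1}$$
The choice $m=n$, $g(x)=-x$, $h=-G$ gives the classical problem
$$x\ge0,\qquad G(x)\ge0,\qquad\langle x,G(x)\rangle=0.\tag{1.2}$$
A solution of (1.2) is *strictly complementary* if $x+G(x)>0$.

The usual regularization of (1.2) replaces $G(x)$ by $G(x)+\varepsilon x$. Its convergence theory assumes that $G$ is a $P_0$-function [5], [10], and error bounds are given in [11]. The method of [1] needs no such assumption. Write $(\chi_1,\dots,\chi_{2m})=(g,h)$, $\varphi_j=\max\{0,\chi_j\}$ and $F=(g_ih_i)_{i=1}^m$. The regularized solution $x_\alpha$ is any global minimizer of
$$F_\alpha(x)=\|F(x)\|^2+\sum_{j=1}^{2m}\alpha^{\mu_j}\varphi_j(x)+\alpha\|x-x^*\|^2,\qquad 0\le\mu_1<\dots<\mu_{2m}<1.\tag{1.3}$$
Stability and convergence of related schemes are studied in [2], [3]. Theorem 2.2 of [1] gives $\|x_\alpha-\tilde x\|=O(\sqrt\alpha)$ under the following hypothesis, which is modelled on that of Engl, Kunisch and Neubauer [4].

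**Condition (A).** The point $\tilde x$ is the unique solution of (1.1) nearest to $x^*$. Near $\tilde x$, the map $F$ is differentiable and $\|F'(x)-F'(\tilde x)\|\le L\|x-\tilde x\|$. Moreover, $\tilde x-x^*=F'(\tilde x)^T\omega$ with $L\|\omega\|<1$.

There is reason to expect a better rate. For equations, Neubauer [8] obtains order $\alpha$ from a source condition in the range of $F'(\tilde x)^TF'(\tilde x)$, and in finite dimension this is the range of $F'(\tilde x)^T$. Rates are also known for Tikhonov regularization over convex sets [7], and for relaxations of complementarity constraints under constraint qualifications [9]. These results do not cover (1.3). We know of no earlier lower bound for (1.3) under (A), and of no better upper bound.

In this paper we determine how far the rate can be improved under (A).

* It cannot be improved in general. It is attained by problems (1.2) having any two of the following three properties: $G$ is monotone, $G$ is $C^4$, and $\tilde x$ is strictly complementary (Theorem 2.1).
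* If all three properties hold, put $\mu=\mu_{n+1}$. The worst-case exponent, taken over all dimensions and all choices of the other $\mu_j$, is exactly
$$\gamma(\mu)=\begin{cases}2/3,&0<\mu\le1/3,\\(1+\mu)/2,&1/3<\mu\le1/2,\\1,&1/2<\mu<1\end{cases}\tag{1.4}$$
(Theorems 2.2 and 2.3). In particular, it jumps from $3/4$ to $1$ at $\mu=1/2$.
* Squaring the $\varphi_j$ is suggested in [1] as a way to make (1.3) smooth. If $\mu_1>0$ and $g,h$ have Lipschitz derivatives, it also raises the rate to $O(\alpha)$, which is optimal (Theorem 2.4).

Throughout, $\alpha>0$ is small, $d=x-\tilde x$, and $c,C$ denote positive constants independent of $\alpha$. Expanding the last term of (1.3), as in [1], [4], gives
$$E(x):=F_\alpha(x)-F_\alpha(\tilde x)+\alpha^2\|\omega\|^2=\|F(x)+\alpha\omega\|^2+\sum_j\alpha^{\mu_j}\varphi_j(x)+\alpha q(d),\tag{1.5}$$
where $q(d)=\|d\|^2-2\langle\omega,F(x)-F'(\tilde x)d\rangle$. Near $\tilde x$ we have
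$$(1-L\|\omega\|)\|d\|^2\le q(d)\le(1+L\|\omega\|)\|d\|^2,$$
so all terms on the right of (1.5) are nonnegative there.

The inequality $F_\alpha(x_\alpha)\le F_\alpha(\tilde x)$ gives $\|x_\alpha-x^*\|\le\|\tilde x-x^*\|$, $F(x_\alpha)\to0$ and $\varphi_j(x_\alpha)\to0$. Hence $x_\alpha\to\tilde x$. Since $E(x_\alpha)\le\alpha^2\|\omega\|^2$, we recover the estimates of [1]:
$$\|x_\alpha-\tilde x\|=O(\sqrt\alpha),\qquad\|F(x_\alpha)\|=O(\alpha).\tag{1.6}$$

We also use Hoffman's bound [6]. For each matrix $A$ there is a constant $C$ such that, whenever $Av\ge b$ is solvable, every $v_0$ lies within $C\|\max\{0,b-Av_0\}\|$ of a solution.

## 2. Main results

Our polynomial monotone examples come from the following observation.

**Lemma 2.1.** *Let $M$ be symmetric and positive semidefinite. Let $Q$ be a homogeneous quadratic map with $\langle Q'(d)y,y\rangle=0$ for all $d$ and all $y\in\ker M$. Then, for all large $\kappa$, the map*
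$$G(\tilde x+d)=Md+Q(d)+\kappa\|d\|^2d\tag{2.1}$$
*is strictly monotone on $\mathbb R^n$. In particular, (1.2) has at most one solution.*

*Proof.* Let $y'$ be the component of $y$ orthogonal to $\ker M$. Then
$$\langle G'(x)y,y\rangle\ge c\|y'\|^2-C\|d\|\|y'\|\|y\|+\kappa\|d\|^2\|y\|^2.$$
If $4c\kappa>C^2$, this is positive whenever $d\neq0$ and $y\ne0$. Integrate along segments. ∎

**Theorem 2.1.** *Each of the following classes contains a problem (1.2) satisfying (A), with $L\|\omega\|$ as small as we please, such that*
$$\|x_\alpha-\tilde x\|\ge c\sqrt\alpha$$
*for every choice of the exponents, all small $\alpha$ and every minimizer $x_\alpha$:*

*(a) $n=3$ and $G$ is the gradient of a strictly convex quartic polynomial;*

*(b) $n=3$, $G$ is a quadratic $P_0$-function, and $\tilde x$ is strictly complementary;*

*(c) $n=2$, $G$ is monotone with Lipschitz derivative, and $\tilde x$ is strictly complementary.*

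*Proof.* Fix $0<t\le1/12$. Put $b=16/t$, $x^*=\tilde x+t(e_1-e_2)$ and $\omega=-te_1$. The examples are
$$\begin{aligned}
&\text{(a)}\quad\tilde x=(1,1/b,0),&&G=\nabla\left[\tfrac12(d_1-d_2)^2+\tfrac12d_3^2+bd_2d_3^2+\tfrac\kappa4\|d\|^4\right];\\
&\text{(b)}\quad\tilde x=(1,1/b,1),&&G=(d_1-d_2,\ d_2-d_1+bd_3^2,\ 0);\\
&\text{(c)}\quad\tilde x=(1,1/b),&&G=(d_1-d_2,\ d_2-d_1+bd_2|d_2|).
\end{aligned}$$
In (a), Lemma 2.1 applies with $\ker M=\mathbb R(1,1,0)$ and $Q=(0,bd_3^2,2bd_2d_3)$, and we fix a large $\kappa$. The map in (b) is a $P_0$-function, because $G_3=0$ and $G$ is monotone on each plane $x_3=\text{const}$. The map in (c) is the gradient of a convex function.

We first check (A). In (a), $\tilde x$ is the only solution. In (b) and (c), a solution has either $x_1=0$, so that $\|x-x^*\|>1$, or $d_1=d_2$, so that $\|x-x^*\|^2=\|d\|^2+2t^2$. Thus $\tilde x$ is the unique nearest solution.

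The source condition holds because $\nabla F_1(\tilde x)=e_1-e_2$. The part of $F$ that is homogeneous of degree two equals $d_1(d_1-d_2)e_1+d_2(d_2-d_1)e_2$ plus, respectively,
$$d_3^2(e_2+e_3),\qquad d_3^2e_2,\qquad d_2|d_2|e_2.$$
In each case its derivative has norm at most $(\sqrt{10}+2)\|d\|$. So $L=6$ is valid near $\tilde x$, and $L\|\omega\|=6t\le1/2$.

Let $s=\sqrt{t\alpha/b}$. Consider the point $d=(t\alpha,0,s)$ in (a) and (b), and $d=(s+t\alpha,s)$ in (c). There $x\ge0$, $G(x)\ge0$, $F_1=t\alpha+o(\alpha)$ and $F_2=0$. When $n=3$, also $|F_3|\le s^2+o(\alpha)$. By (1.5),
$$E(x_\alpha)\le s^4+\tfrac32\alpha s^2+o(\alpha^2)=\left(\tfrac{t^2}{256}+\tfrac3{32}+o(1)\right)t^2\alpha^2\le\tfrac14t^2\alpha^2.$$
Applying (1.5) at $x_\alpha$, we get $F_1(x_\alpha)\ge t\alpha/2$ and $G_2(x_\alpha)\ge-\alpha^{2-\mu_{n+2}}$. Therefore $G_1(x_\alpha)+G_2(x_\alpha)\ge t\alpha/4$ for small $\alpha$. In all three examples $G_1+G_2=O(\|d\|^2)$, which proves the claim. ∎

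To obtain better rates, we need to know how a smooth monotone map can degenerate.

**Lemma 2.2.** *Let $H$ be monotone and $C^4$ near $0\in\mathbb R^n$. Let $\Pi$ be the orthogonal projection onto a subspace $W$, and suppose that $\Pi H'(0)\Pi=0$. For $u\in W$ and $p\in W^\perp$ put*
$$K(p)u=\Pi H''(0)(u,p),\qquad T(u)=\tfrac16\Pi H'''(0)(u,u,u).$$
*Then $K(p)$ is skew-symmetric on $W$, and*
$$\Pi H(u+p)=\Pi H(p)+K(p)u+T(u)+O\big(\|p\|^2\|u\|+\|p\|\|u\|^2+\|u\|^4\big).\tag{2.2}$$
*Moreover, some subspace $W_1\subseteq W$ contains all values of $T$ and of every $K(p)$, and $\langle T(u),u\rangle\ge c\|u\|^4$ on $W_1$.*

*Proof.* Write
$$\beta(y;v,w)=\langle y,H''(0)(v,w)\rangle,\qquad\tau(y;u,v,w)=\langle y,H'''(0)(u,v,w)\rangle.$$
By monotonicity, the form $S_\xi(y,v)=\langle y,H'(\xi)v\rangle+\langle v,H'(\xi)y\rangle$ is positive semidefinite. For $y\in W$, the function $\xi\mapsto S_\xi(y,y)$ attains its minimum $0$ at $\xi=0$. Hence
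$$\beta(y;y,v)=0\quad(v\in\mathbb R^n),\qquad\sigma(y,u):=\tau(y;y,u,u)\ge0\quad(u\in W).$$
The first relation shows that $K(p)$ is skew. It also shows that $\beta$ vanishes on $W^3$, since a trilinear form that is skew in its first two arguments and symmetric in its last two is zero. Taylor expansion in $u$, and then of the coefficients in $p$, gives (2.2).

Let $W_0=\{a\in W:\sigma(a,a)=0\}$. Take $a\in W_0$ and $u\in W$, and put $\sigma_1=\sigma(u,a)$, $\sigma_2=\sigma(a,u)$. The nonnegative polynomial $(s,r)\mapsto\sigma(a+su,a+ru)$ vanishes at the origin. So its quadratic part
$$\sigma_1s^2+2(\sigma_1+\sigma_2)sr+\sigma_2r^2$$
is nonnegative. This forces $(\sigma_1+\sigma_2)^2\le\sigma_1\sigma_2$, and therefore
$$\sigma(u,a)=\sigma(a,u)=0.\tag{2.3}$$
Thus $W_0$ is the common null space of the semidefinite quadratic forms $\sigma(\cdot,u)$, and in particular a subspace. Let $W_1$ be its orthogonal complement in $W$. Since $6\langle T(u),u\rangle=\sigma(u,u)$, the lower bound on $W_1$ follows by homogeneity.

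By (2.3), $a$ is a null vector of both $\sigma(u,\cdot)$ and $\sigma(\cdot,u)$. Pairing it with $u$ in these two forms gives
$$\tau(u;u,a,u)=0,\qquad\tau(a;u,u,u)+\tau(u;a,u,u)=0.$$
Hence $\langle a,T(u)\rangle=0$, that is, $T(u)\in W_1$.

Finally, suppose that $y,w\in W$ and $\sigma(y,w)=0$. Then $S_{sw}(y,y)=o(s^2)$, so $S_{sw}(y,p)=o(s)$ by the Cauchy–Schwarz inequality. This gives $\beta(y;p,w)+\beta(p;y,w)=0$. By (2.3) we may take $(y,w)=(a,u)$ and $(y,w)=(u,a)$, and we obtain $\beta(a;p,u)=\beta(u;p,a)$. Since $K(p)$ is skew, both sides vanish. Thus $K(p)u\in W_1$. ∎

**Theorem 2.2.** *Let (1.2) satisfy (A). Suppose that $G$ is monotone and $C^4$ near $\tilde x$, and that $\tilde x$ is strictly complementary. Then, with $\mu=\mu_{n+1}$,*
$$\|x_\alpha-\tilde x\|=O(\alpha^{\gamma(\mu)}).$$

*Proof.* **Step 1: a Lyapunov–Schmidt reduction.** Let $B=\{i:\tilde x_i>0\}$, let $N$ be its complement, and put
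$$Z(x)=(G_B(x),x_N),\qquad Y(x)=(x_B,G_N(x)),\qquad\Lambda=\operatorname{diag}Y(\tilde x).$$
Then $F_i=Y_iZ_i$, $Z(\tilde x)=0$, and $\Lambda$ is positive definite. The block $M=G'(\tilde x)_{BB}$ has positive semidefinite symmetric part, so $\ker M=\ker M^T$. Let $\Pi$ be the orthogonal projection onto
$$W=\ker M\times\{0\}=\ker Z'(\tilde x).$$

We claim that $u=\Pi d$ and $p=(I-\Pi)Z(x)$ are $C^4$ coordinates near $\tilde x$. Indeed, suppose that $\Pi v=0$ and $Z'(\tilde x)v\in W$. Then $v_N=0$ and $Mv_B\in\ker M\cap\operatorname{range}M=\{0\}$. So $v\in W$, and hence $v=0$. The inverse function theorem gives the claim, together with
$$\|u\|\le\|d\|\le C(\|u\|+\|p\|).$$

Define $H(u+p)=\Pi Z+(I-\Pi)(Y-Y(\tilde x))$. Since $u=\Pi(Y-Y(\tilde x))$, the differences between any two nearby points satisfy
$$\langle\Delta H,\Delta(u+p)\rangle=\langle\Delta Z,\Delta Y\rangle=\langle\Delta G,\Delta x\rangle\ge0.$$
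The derivative of $x\mapsto u+p$ at $\tilde x$ is the identity on $W$, so $\Pi H'(0)\Pi=0$. Lemma 2.2 now gives $Z=z(u,p)+\rho$, where
$$z(u,p)=\ell(p)+R(p)+K(p)u+T(u).$$
Here $\ell(p)=p+\Pi H'(0)p$ is linear and injective, $R(p)=\Pi H(p)-\Pi H'(0)p$ takes values in $W$ with $R(0)=0$ and $R'(0)=0$, and $\rho\in W$ is the remainder in (2.2).

Write $\zeta^-=\max\{0,-\zeta\}$ componentwise. Near $\tilde x$, the penalty in (1.3) equals $P(Z)$, where
$$P(\zeta)=\sum_iw_i\zeta_i^-,\qquad w_i=\alpha^{\mu_{n+i}}\ (i\in B),\qquad w_i=\alpha^{\mu_i}\ (i\in N).$$
Vectors of $W$ are supported in $B$, so $P$ has Lipschitz constant $C\alpha^\mu$ along $W$.

We only use points with $p=O(\alpha)$ and $u=O(\sqrt\alpha)$. By (1.6), $x_\alpha$ is such a point. At these points,
$$Z=O(\alpha),\qquad F=\Lambda Z+O(\alpha\|d\|),\qquad\rho=O(\alpha^2\|u\|+\alpha\|u\|^2).$$
With $\Psi(\zeta)=\|\Lambda\zeta+\alpha\omega\|^2$, formula (1.5) becomes
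$$E=\Psi(z)+P(z)+\alpha q(d)+O(\alpha^3+\alpha^2\|u\|+\alpha^{1+\mu}\|u\|^2).$$

From now on, $(u,p)$ are the coordinates of $x_\alpha$ and $(u',p')$ those of a comparison point. We write $z=z(u,p)$ and $z'=z(u',p')$. Since $\mu>0$, minimality and Young's inequality give
$$\Psi(z)+P(z)+c\alpha\|u\|^2\le\Psi(z')+P(z')+C\alpha\|u'\|^2+C\alpha^3.\tag{2.4}$$
As $p=O(\alpha)$, it remains to estimate $u$.

**Step 2: $u=O(\alpha^{2/3})$.** The vector $\eta=K(p)u+T(u)$ lies in $W_1$, and $\|\eta\|\le C\alpha\|u\|$. Consider the linear system
$$\ell(p')+\eta'\ge-z^--R(p),\qquad(p',\eta')\in W^\perp\times W_1.\tag{2.5}$$
It is solved by $(p,\eta)$, and the origin violates it by at most $\|R(p)\|=O(\alpha^2)$. By Hoffman's bound it has a solution with $\eta'=O(\alpha^2)$.

Fix this $\eta'$. Then (2.5) is a solvable system in $p'$ alone, and $p$ violates it by at most $\|\eta-\eta'\|$. A second use of Hoffman's bound gives a solution with
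$$\|p'-p\|\le C(\alpha\|u\|+\alpha^2).$$

The map $v\mapsto K(p')v+T(v)$ sends $W_1$ into itself, and its inner product with $v$ is at least $c\|v\|^4$. By Brouwer's theorem it takes the value $\eta'$ at some $u'\in W_1$ with $\|u'\|^3\le\|\eta'\|/c$. Thus $u'=O(\alpha^{2/3})$.

For this comparison point,
$$z'\ge-z^-+R(p')-R(p),\qquad\|z'-z\|\le C(\alpha\|u\|+\alpha^2).$$
Both $R$ and $\Psi$ have Lipschitz constant $O(\alpha)$ on balls of radius $O(\alpha)$ about the origin. Hence
$$\Psi(z')+P(z')\le\Psi(z)+P(z)+C(\alpha^2\|u\|+\alpha^3).$$
Now (2.4) gives $\|u\|^2\le C(\alpha\|u\|+\alpha^{4/3})$, as required.

**Step 3: $u=O(\alpha^{(1+\mu)/2})$.** Let $z_0=\ell(p_0)$ minimize $\|\Lambda\zeta+\omega\|^2$ over the nonnegative vectors $\zeta$ in the range of $\ell$. There is a multiplier $\lambda\ge0$ with $\langle\lambda,z_0\rangle=0$ such that $y=2\Lambda(\Lambda z_0+\omega)-\lambda$ is orthogonal to the range of $\ell$. Therefore
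$$\Psi(z)=\Psi(\alpha z_0)+\alpha\langle y+\lambda,z\rangle+\|\Lambda(z-\alpha z_0)\|^2.$$
Put $r=\|p-\alpha p_0\|$ and $\hat P(\zeta)=\sum_i(w_i-\alpha\lambda_i)\zeta_i^-$. Since every $\mu_j<1$, the weights of $\hat P$ lie in $[0,w_i]$ for small $\alpha$. Using $z-\ell(p)=O(\alpha^2+\alpha\|u\|)$ and the injectivity of $\ell$, we get
$$\Psi(z)+P(z)\ge\Psi(\alpha z_0)+\hat P(z)+cr^2-C(\alpha^3+\alpha^2\|u\|).$$

If $u'=O(\alpha)$ and $p'=\alpha p_0+O(\alpha^2)$, then $z'=\alpha z_0+O(\alpha^2)$. Consequently
$$\Psi(z')+P(z')=\Psi(\alpha z_0)+\hat P(z')+O(\alpha^3).$$
For every such comparison point, (2.4) and Young's inequality yield
$$\hat P(z)+c\,(r^2+\alpha\|u\|^2)\le\hat P(z')+C\alpha^3.\tag{2.6}$$
Take $u'=0$ and $p'=\alpha p_0$. Then $z'=\alpha z_0+R(\alpha p_0)$, so $\hat P(z')=O(\alpha^{2+\mu})$. The claim follows, and Steps 2 and 3 prove the theorem for $\mu\le1/2$.

**Step 4: $u=O(\alpha)$ if $\mu>1/2$.** Put $\bar z=\ell(p)+R(\alpha p_0)+\alpha K(p_0)u$. Then $z-\bar z\in W$ and
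$$\|z-\bar z\|\le C(\alpha r+r\|u\|+\|u\|^3).$$
The linear system
$$\ell(p'')+K(p_0)u''\ge-\bar z^--R(\alpha p_0)$$
is solved by $(p'',u'')=(p,\alpha u)$, and the origin violates it by $O(\alpha^2)$. By Hoffman's bound it has a solution of norm $O(\alpha^2)$.

With this solution, take $u'=u''/\alpha$ and $p'=\alpha p_0+p''$. Then
$$z'=\alpha z_0+\ell(p'')+R(\alpha p_0)+K(p_0)u''+O(\alpha^3).$$
Since $z_0\ge0$, this gives $\hat P(z')\le\hat P(\bar z)+C\alpha^3$. By (2.6) and $u=O(\sqrt\alpha)$,
$$\begin{aligned}r^2+\alpha\|u\|^2&\le C\alpha^\mu(\alpha r+r\|u\|+\|u\|^3)+C\alpha^3\\&\le C\alpha^{\mu-1/2}(\alpha^3+r^2+\alpha\|u\|^2)+C\alpha^3.\end{aligned}$$
As $\alpha^{\mu-1/2}\to0$, we conclude that $u=O(\alpha)$. ∎

**Theorem 2.3.** *Let $0<\mu<1$ and $\varepsilon>0$. There are a dimension $n$, exponents with $\mu_{n+1}=\mu$, and a problem satisfying the hypotheses of Theorem 2.2, with $G$ a strictly monotone cubic polynomial map, such that*
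$$\|x_\alpha-\tilde x\|\ge c\,\alpha^{\gamma(\mu)+\varepsilon}$$
*for all small $\alpha$ and every minimizer $x_\alpha$. If $\mu\notin(1/3,1/2)$, this holds with $\varepsilon=0$, with $n\le4$, and for every choice of the other exponents.*

*Proof.* We take $\tilde x=(1,\dots,1)$ and $G$ of the form (2.1). The last coordinate of $d$ is called $v$, and in every case $G_n=(1+\kappa\|d\|^2)v$. Put $x^*=\tilde x+te_n$ and $\omega=-te_n$.

The quadratic part of $F$ does not involve $\kappa$. So $L$ can be fixed independently of $\kappa$, on a neighbourhood that depends on $\kappa$. Fix $0<t\le1/(2L)$, and then fix $\kappa\ge8/t$ large enough for Lemma 2.1. The hypotheses of Theorem 2.2 then hold, and $\frac12\|d\|^2\le q(d)\le\frac32\|d\|^2$ near $0$. By (1.5),
$$E(x_\alpha)=o(\alpha^2)\quad\Longrightarrow\quad v=t\alpha(1+o(1))\ \text{ at }x_\alpha.\tag{2.7}$$

**Case $\mu>1/2$.** Take $n=1$, $M=1$ and $Q=0$. The point $v=t\alpha$ has $E=O(\alpha^3)$, so (2.7) gives the result.

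**Case $\mu\le1/3$.** Take $d=(y,v)$, $Md=(0,v)$ and $Q=(-v^2,0)$. At the point $v=t\alpha$, $y=(v^2/\kappa)^{1/3}$, we have $G\ge0$, $F+\alpha\omega=O(\alpha^2)$ and $y^2\le t^2\alpha^{4/3}/4$. Hence
$$E(x_\alpha)\le\tfrac38t^2\alpha^{7/3}+O(\alpha^3)\le\tfrac12t^2\alpha^{2+\mu}.$$
It follows that $G_1=\kappa\|d\|^2y-v^2\ge-t^2\alpha^2/2$ at $x_\alpha$. By (2.7), $\kappa\|d\|^3\ge t^2\alpha^2/4$, which is the required bound.

**Case $1/3<\mu\le1/2$.** Take $k=0$ if $\mu=1/2$, and an integer $k\ge1$ otherwise. Let
$$d=(y,\xi,s,v)\in\mathbb R^{3k+1}\times\mathbb R^{k+1}\times\mathbb R^{k+1}\times\mathbb R.$$
Let $\psi(\xi,s,v)\in\mathbb R^{3k+1}$ have the components
$$16s_i\xi_i-v^2\quad(0\le i\le k),\qquad\pm16s_{i-1}\xi_i\quad(1\le i\le k).$$
Put $Md=(0,0,s,v)$ and $Q=(\psi,-(\partial_\xi\psi)^Ty,0,0)$. The $(y,\xi)$ block of $Q'$ is skew, so Lemma 2.1 applies. Set
$$\theta=\mu+\frac{1/2-\mu}{k+1},\qquad\delta=\alpha^{\theta-\mu},\qquad\text{so that }\ \delta^k=\alpha^{1/2-\theta}.$$

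Consider the point
$$y=0,\qquad\xi_i=\tfrac t4\alpha^{(1+\theta)/2}\delta^i,\qquad s_i=\tfrac t4\alpha^{1+\theta/2}\delta^{k-i},\qquad v=t\alpha.$$
There $16s_i\xi_i=v^2$ and $16s_{i-1}\xi_i=\delta v^2$. Exactly $k$ components of $G$ are negative, and each equals $-\delta v^2$. Evaluating (1.5) at this point gives
$$E(x_\alpha)\le(1+o(1))\|s\|^2+k\alpha^\mu\delta v^2+\tfrac32\alpha\|\xi\|^2+O(\alpha^3)=O(\alpha^{2+\theta}).\tag{2.8}$$
From here on, the coordinates are those of $x_\alpha$. By (1.5), (2.7) and (2.8),
$$v=t\alpha(1+o(1)),\qquad\|s\|=O(\alpha^{1+\theta/2}),\qquad\|d\|=O(\alpha^{(1+\theta)/2}).$$

If $\mu=1/2$, then $n=4$ and (2.8) reads $E(x_\alpha)\le(5/32+o(1))t^2\alpha^{5/2}$. Thus $G_1(x_\alpha)\ge-t^2\alpha^2/4$. Since $\|d\|^3=O(\alpha^{9/4})$, we get $16s_0\xi_0\ge t^2\alpha^2/2$. Hence $|\xi_0|\ge c\alpha^{3/4}$.

If $\mu<1/2$, choose the exponents so that $\mu':=\mu_{2n}$ lies in $(\mu,\theta)$. By (2.8), every component of $G(x_\alpha)$ is at least $-C\alpha^{2+\theta-\mu'}$. Also $\|d\|^3=o(\alpha^{2+\theta-\mu'})$, because $\theta/2+\mu'>1/2$. So every component of $\psi$ is at least $-\delta'v^2$, where $\delta'=C\alpha^{\theta-\mu'}\le1/2$. This gives
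$$16s_i\xi_i\ge v^2/2,\qquad16|s_{i-1}\xi_i|\le\delta'v^2.$$
Therefore $|s_{i-1}|\le2\delta'|s_i|$ for each $i\ge1$, and
$$|\xi_0|\ge\frac{v^2}{32(2\delta')^k|s_k|}\ge c\,\alpha^{1-\theta/2-k(\theta-\mu')}=c\,\alpha^{(1+\theta)/2+k(\mu'-\mu)}.$$
Choosing first $k$ large and then $\mu'$ close to $\mu$ makes the last exponent smaller than $(1+\mu)/2+\varepsilon$. ∎

The last theorem concerns the general problem (1.1). It shows that, when $\mu_1>0$, all the slow rates above disappear if the penalties are squared.

**Theorem 2.4.** *Let (1.1) satisfy (A), let $g,h$ have Lipschitz derivatives near $\tilde x$, and let $\mu_1>0$. Let $x_\alpha$ minimize (1.3) with each $\varphi_j$ replaced by $\varphi_j^2$. Then $\|x_\alpha-\tilde x\|\le C\alpha$. If $\tilde x\ne x^*$, then also $\|x_\alpha-\tilde x\|\ge c\alpha$.*

*Proof.* Identity (1.5), with $\varphi_j^2$ in place of $\varphi_j$, and the convergence $x_\alpha\to\tilde x$ hold as before. Replacing $\omega$ by its orthogonal projection onto the range of $F'(\tilde x)$ preserves (A). So we may assume that $F'(\tilde x)v_0=-\omega$ for some $v_0$. Then
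$$E(x_\alpha)\le E(\tilde x+\alpha v_0)=O(\alpha^{2+\mu_1})=o(\alpha^2).$$
Hence, at $x_\alpha$,
$$\|F\|\le\alpha\|\omega\|+o(\alpha),\qquad\alpha^{\mu_j}\varphi_j=o(\alpha),\qquad\|d\|^2=o(\alpha).\tag{2.9}$$

Let $J=\{j:\chi_j(x_\alpha)>0\}$. By (2.9) and Taylor's formula, $F'(\tilde x)d=O(\alpha)$, and $\chi_j'(\tilde x)d\ge-C\alpha$ for $j\in J$. The system
$$F'(\tilde x)v=F'(\tilde x)d,\qquad\chi_j'(\tilde x)v\le\chi_j'(\tilde x)d\quad(j\in J)$$
is solved by $v=d$, and the origin violates it by $O(\alpha)$. There are finitely many possible sets $J$, so Hoffman's bound gives a solution $v=O(\alpha)$.

The vector $e=d-v$ satisfies $F'(\tilde x)e=0$, and $\chi_j'(\tilde x)e\ge0$ for $j\in J$. In particular, $\langle\tilde x-x^*,e\rangle=0$. The functional is differentiable at $x_\alpha$, and stationarity in the direction $e$ reads
$$\langle F(x_\alpha),F'(x_\alpha)e\rangle+\sum_{j\in J}\alpha^{\mu_j}\varphi_j(x_\alpha)\chi_j'(x_\alpha)e+\alpha\langle d,e\rangle=0.$$
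Together with (2.9), this gives $\langle d,e\rangle\le(L\|\omega\|+o(1))\|d\|\|e\|$. Hence
$$(1-L\|\omega\|-o(1))\|d\|\le2\|v\|=O(\alpha).$$

Stationarity also gives
$$\alpha\|x_\alpha-x^*\|\le C\Big(\|F(x_\alpha)\|+\sum_j\varphi_j(x_\alpha)\Big)\le C\|d\|,$$
which is the lower bound when $\tilde x\ne x^*$. ∎

**Remark.** For $1/3<\mu<1/2$, the examples of Theorem 2.3 approach the exponent $\gamma(\mu)$ as the dimension grows. We do not determine the best exponent in a fixed dimension for this range of $\mu$. As in [1], all results concern exact data and global minimizers.
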